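# Sample-Efficient Policy Iteration with Mixing or Replayed Distractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation-based representations are meant to make the cost of learning independent of distractors. The exogenous block MDP formalizes this goal, but published polynomial guarantees for it need near-deterministic dynamics, factored observations, Bellman completeness or a simulator. In this work we allow arbitrary stochastic latent dynamics and assume only that a given decoder class contains the true decoder. We first show how to learn to act over a window of time without correlating the latent state with the distractor. From such windows we build an approximate policy iteration (API) procedure for the ordinary online protocol. With $S$ latent states, $A$ actions, horizon $H$ and distractor relaxation time $t_{\rm rel}$, it finds an $\epsilon$-optimal policy in $(SAH/\epsilon)^{O(1+\log t_{\rm rel}+\log\log 2A)}\log|\Phi|$ episodes. For bounded $t_{\rm rel}$ and $A$ this is polynomial, whatever the dimension of the distractor. Lastly, we prove a polynomial bound for arbitrary distractors when each distractor sequence can be played twice. Whether a polynomial bound holds with neither mixing nor replay remains open.

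## 1 Introduction

The observations of a reinforcement learning (RL) agent reflect two kinds of factors: (i) those that determine rewards and respond to actions and (ii) distractors, such as a video playing in the background. The former may take few values even when the latter are extremely complex. State abstraction aims to discard distractors, so that the cost of learning depends only on what remains. In this work we ask when this can be guaranteed for an agent that must learn the abstraction while it explores.

Bisimulation metrics assign zero distance to observations that differ only in their distractors (Ferns et al., 2004), and Zhang et al. (2021) used them to improve sample efficiency in visual control. Kemertas & Jepson (2022) proved performance bounds for API with the $\pi$-bisimulation metric of Castro (2020). Their analysis takes the dynamics, or a uniformly accurate model of them, as given, so it does not bound the experience needed. The obstacle to such a bound is a feedback loop. An imperfect policy reacts to the distractor, which correlates the distractor with the latent state in the data, which in turn misleads the next policy.

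In this paper we break that loop. We first show that a routine which nearly maximizes a measurable notion of control must be nearly unaffected by the distractor, and that such routines can be learned recursively. We then append one to an arbitrary policy, for long enough that the distractor forgets what the policy saw. This removes the bias from the data, and errors no longer compound across iterations. The result is our main theorem (Thm. 3.8 and Corollary 3.9). Finally, we treat distractors that never mix but can be replayed (Thm. 3.10). Our guarantees are statistical: the procedures enumerate the decoder class.

## 2 Background

### 2.1 Setting

An exogenous block MDP (Ex-BMDP; Efroni et al., 2022a) has latent states $s_t\in[S]$ and actions $a_t\in[A]$, where $S,A\ge2$. An episode starts from $s_0\sim P_{\rm in}$ and evolves by $s_{t+1}\sim P_t(\cdot|s_t,a_t)$ for $0\le t<H$. The reward $r_t\in[0,1/H]$ is drawn from a law that depends only on $(t,s_t,a_t)$ and has mean $R_t(s_t,a_t)$. A distractor sequence $\xi=(\xi_0,\dots,\xi_H)$ is drawn afresh in each episode, independently of the agent and of the latent randomness.

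The agent observes $x_t\sim q_t(\cdot|s_t,\xi_t)$ and the rewards. It is given a finite class $\Phi$ of maps from observations to $[S]$, with $|\Phi|\ge2$, which contains a decoder satisfying $\phi^*(x_t)=s_t$. The dynamics, the rewards, $q$ and the law of $\xi$ are unknown. We write $J(\pi)\in[0,1]$ for the expected return. Its maximum $J^*$ is attained by a deterministic policy of the latent state. Discounted problems are covered by truncation at the effective horizon.

Except in Sec. 3.3, we absorb the independent emission noise into $\xi_t$ and write $x_t=g_t(s_t,\xi_t)$. The notation $\widetilde O$ hides factors polylogarithmic in $S,A,H$, the inverse accuracy and the inverse failure probability.

### 2.2 Bisimulation and Exogenous Block MDPs

The decoder $\phi^*$ is a bisimulation. This alone is not enough, since selecting a bisimulation from a class can take a number of episodes nearly linear in the size of the class (Modi et al., 2020).

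When the $\xi_t$ are independent over time, the model is a block MDP and polynomial guarantees are known (Jiang et al., 2017; Misra et al., 2020). For correlated distractors, Efroni et al. (2022a) assumed near-deterministic latent dynamics, and Levine et al. (2024) combined deterministic dynamics with a mixing distractor. Stochastic dynamics were handled under factored observations (Efroni et al., 2022b) or Bellman completeness (Xie et al., 2023). Mhammedi et al. (2024) solved the general problem using a simulator that can return to any observed state.

### 2.3 Mixing Distractors

**Definition 2.1 (Strong mixing coefficient; Rosenblatt, 1956).** For $\tau\ge1$, let
$$\alpha(\tau)=\max_t\ \sup_{F,F'}\ \big|\mathrm{Cov}\big(F(\xi_{\le t}),F'(\xi_{\ge t+\tau})\big)\big|,$$
where $F$ and $F'$ take values in $[0,1]$.

Absorbing independent emission noise does not change $\alpha$. Suppose that $\xi$ is Markov and that the maximal correlation between consecutive states is at most $\lambda=e^{-1/t_{\rm rel}}$, with $t_{\rm rel}\ge1$. Each step then contracts centered $L^2$ norms by $\lambda$, so
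$$\alpha(\tau)\le e^{-\tau/t_{\rm rel}}.\tag{1}$$
For a stationary reversible chain, $1-\lambda$ can be taken to be the absolute spectral gap.

This condition is dimension-free, because adding independent copies of a chain does not increase maximal correlation (Witsenhausen, 1975). For example, $N$ uniform bits that each flip with probability $0.1$ have $\lambda=0.8$ for every $N$. In the same example, the density ratio used to define weakly correlated noise in Mhammedi et al. (2024) is $1.8^N$.

## 3 Theoretical Analysis

We first construct routines that cross a window of at most $\tau$ steps without introducing bias. This part makes no assumption on the distractor. We then use them as the data collection step of an API procedure, and finally turn to replayed distractors. All proofs are in Appendix A.

### 3.1 On the Use of Empowerment for Unbiased Sampling

A *routine* on $[u,v]$ observes $x_u,\dots,x_v$ in turn, chooses the actions in between, and finally accepts or rejects. It may be randomized. A concatenation of routines accepts if all of them do. A *roll-in* to $u$ is a routine on $[0,u]$, and a policy is a roll-in that always accepts. Rejected episodes count toward the sample complexity.

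For a roll-in $\rho$ to $u$, a routine $\sigma$ on $[u,v]$ and a random variable or event $Y$, write
$$\rho_\xi(s)=\Pr(s_u=s,\text{accept}\mid\xi),\qquad \sigma_\xi(s,s')=\Pr(s_v=s',\text{accept}\mid s_u=s,\xi),$$
and $\rho[Y]=\mathbb E[Y\mathbf 1\{\text{accept}\}]$.

To break ties between actions, we use known *survival probabilities* $c_{t,a}\in[1-\frac1{2\tau},1]$. Set $p_{v,v}=I$ and
$$p_{t,v}(s,a;y)=c_{t,a}\sum_{s'}P_t(s'|s,a)\,p_{t+1,v}(s',y),\qquad p_{t,v}(s,y)=\max_a p_{t,v}(s,a;y).$$
Thus $p_{t,v}(s,y)$ is the largest probability of surviving and reaching $y$. The *ideal kernel* is $K_{u,v}=p_{u,v}/S$, whose rows sum to at most one. Let $\bar p$ denote $p$ with $c\equiv1$. For $v-u\le\tau$,
$$\bar p_{u,v}/(2S)\le K_{u,v}\le\bar p_{u,v}/S.\tag{2}$$

**Definition 3.1 (Sampler).** A sampler on $[u,v]$ is given by $\phi\in\Phi$ and tables $\pi_t:[S]^2\to[A]$. It draws a uniform label $l\in[S]$, plays $a_t=\pi_t(\phi(x_t),l)$, and survives step $t$ with probability $c_{t,a_t}$. It accepts if it survives every step and $\phi(x_v)=l$.

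The acceptance probability measures how well the agent can communicate a label through its final observation. It is a form of empowerment (Klyubin et al., 2005; Gregor et al., 2016).

**Lemma 3.2 (A pointwise bound on samplers).** Every sampler satisfies $\sigma_\xi\le K_{u,v}$ entrywise for every $\xi$. Equality holds for $\phi^*$ with optimal tables.

Consequently the *deficit*
$$\Delta(\sigma;\rho)=\mathbb E_\xi\sum_{s,s'}\rho_\xi(s)\,(K_{u,v}-\sigma_\xi)(s,s')$$
has two meanings. It is the shortfall in acceptance probability, and it is the $L^1$ distance from a kernel that ignores the distractor. For a sufficiently large absolute constant $C$, let
$$W(\tau)=\min_{b\in\{1,\dots,\tau\}}A^{2b}\,(SA\tau)^{C(1+\log(\tau/b))}.\tag{3}$$

**Theorem 3.3 (Learning a sampler).** Given any roll-in $\rho$ to $u$, a time $v\in[u,u+\tau]$ and $\delta,\beta\in(0,1)$, one can find survival probabilities and a sampler on $[u,v]$ with $\Delta(\sigma;\rho)\le\delta$. The procedure succeeds with probability $1-\beta$ and uses $\widetilde O(W(\tau)\,\delta^{-2}\log|\Phi|)$ episodes.

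The choice $b=\tau$ corresponds to importance sampling over the whole window. For smaller $b$ we halve the window recursively, in the manner of Savitch (1970), and use the shorter samplers to estimate a minimax objective. That objective adapts the ones of Xie & Jiang (2020) and Chen & Jiang (2022). Random survival probabilities supply an action gap, much as randomized rounding does in Mhammedi et al. (2024).

### 3.2 Approximate Policy Iteration with Mixing Distractors

Fix $\epsilon\in(0,1)$ and set
$$\zeta=\frac{\epsilon}{15S^2H},\qquad k_0=1+S\Big\lceil\log_2\frac{2S}{\zeta}\Big\rceil,\qquad B=4Sk_0,\qquad \eta=\frac{\zeta}{20ABS^2H}.\tag{4}$$
The algorithm is given $\tau\in\{1,\dots,H\}$ such that $\alpha(\tau)\le\eta$ or $\tau=H$. From now on, samplers are learned to deficit $\eta$.

**Definition 3.4 (Clean roll-ins and flows).** A roll-in $D$ to $t$ is *clean with weights* $m\in[0,1]^S$ if, for all $s$ and all $F(\xi_{\ge t})\in[0,1]$,
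$$\big|\mathbb E[D_\xi(s)F]-m(s)\,\mathbb E F\big|\le2\eta .$$
Let $D_0,\dots,D_u$ be clean roll-ins to times $0,\dots,u$, with weights $m_i$. A *flow* up to $u$ is a nonnegative array $d_i(s,a)$, $i\le u$, whose totals $d_i(s)=\sum_ad_i(s,a)$ satisfy
$$d_i(s)\le\min\{\mathrm{in}_i(s),\,Bm_i(s)\}.$$
Here $\mathrm{in}_0=P_{\rm in}$ and $\mathrm{in}_{i+1}(s')=\sum_{s,a}d_i(s,a)P_i(s'|s,a)$.

A flow is a latent occupancy clipped to the part that the data cover, as in Huang et al. (2023).

**Lemma 3.5 (Cleaning a policy).** Let $u=\max(t-\tau,0)$ with $t<H$. Let $\Psi$ be any policy up to time $u$, and let $\nu^\Psi$ be its law of $s_u$. If $\sigma$ is a sampler on $[u,t]$ with $\Delta(\sigma;\Psi)\le\eta$, then the concatenation $\Psi\sigma$ is clean with weights $\nu^\Psi K_{u,t}$.

The error here does not depend on how strongly $\Psi$ reacts to the distractor. This is why errors do not compound.

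Our improvement step combines policy search by dynamic programming (Bagnell et al., 2003) with sleeping experts (Blum & Mansour, 2007; Tosh & Hsu, 2022). It applies to two kinds of task. The *reward task* is to maximize $J$. In a *reaching task*, the policy acts until time $u$, after which a fixed routine is run and pays an amount in $[0,1]$. Let $v_u(s)$ be the expected payment from $s_u=s$ when $\xi$ has its unconditional law.

**Lemma 3.6 (Policy improvement).** Given clean roll-ins to all the times involved, $\widetilde O(HA^2\eta^{-2}\log|\Phi|)$ episodes suffice to find, with probability $1-\beta$, a policy with the following guarantee. For every flow $d$, its value is at least $\sum_{i<H}\langle d_i,R_i\rangle-\zeta/2$ in the reward task, and at least $\langle d_u,v_u\rangle-\zeta/2$ in a reaching task.

It remains to choose the reaching tasks, since we cannot afford one per decoder. Let $t=u+\tau<H$, and let $\sigma^\circ$ be a sampler on $[u,t]$ learned for $D_u$, with ideal kernel $K^\circ$. For $\phi\in\Phi$ and $z\in[S]$, *task* $(\phi,z)$ runs $\sigma^\circ$ and pays $1$ if it accepts and $\phi(x_t)=z$. Define
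$$h_{\phi,z}(s)=\sum_{s'}K^\circ(s,s')\Pr\big(\phi(g_t(s',\xi_t))=z\big),\qquad \mathrm{opt}(\phi,z)=\max_{\text{flows }d}\langle d_u,h_{\phi,z}\rangle .$$

**Lemma 3.7 (Evaluating all tasks at once).** Given clean $D_0,\dots,D_u$, a batch of $\widetilde O(\mathrm{poly}(S,A,H)\,\eta^{-2}\log|\Phi|)$ episodes yields, with probability $1-\beta$, estimates with $|\widehat{\mathrm{opt}}(\phi,z)-\mathrm{opt}(\phi,z)|\le\zeta$ for all $(\phi,z)$.

The API procedure builds $D_0,\dots,D_{H-1}$ in order. For $t\le\tau$, it takes $D_t$ to be a learned sampler on $[0,t]$. For $t>\tau$, it sets $u=t-\tau$, learns $\sigma^\circ$, computes $\widehat{\mathrm{opt}}$, and initializes a list $\Pi$ with the uniform policy. It then repeats three steps.

1. Let $\Psi$ be the uniform mixture of $\Pi$. Learn a sampler $\sigma$ on $[u,t]$ for $\Psi$, and set $D=\Psi\sigma$.
2. Estimate every $D[\phi(x_t)=z]$ to within $\eta$. Stop with $D_t=D$ if
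$$\widehat{\mathrm{opt}}(\phi,z)\le2|\Pi|\,\widehat D[\phi(x_t)=z]+5\zeta\quad\text{for all }(\phi,z).\tag{5}$$
3. Otherwise apply Lemma 3.6 to a task that violates (5), and append the resulting policy to $\Pi$.

Finally, it applies Lemma 3.6 to the reward task and returns the resulting policy $\widehat\pi$.

**Theorem 3.8 (API with mixing distractors).** In every Ex-BMDP, and for $\tau$ as above, the procedure returns $\widehat\pi$ with $J(\widehat\pi)\ge J^*-\epsilon$ with probability $1-\beta$. The number of episodes is
$$\widetilde O\Big(\mathrm{poly}(S,A,H)\cdot W(\tau)\cdot\frac{\log|\Phi|}{\epsilon^2}\Big).$$

**Corollary 3.9 (Polynomial sample complexity).** Suppose that (1) holds, and let $n=SAH/\epsilon$. Then
$$\widetilde O\big(n^{O(1+\log t_{\rm rel}+\log\log 2A)}\log|\Phi|\big)$$
episodes suffice. For fixed $S$, $A$ and $t_{\rm rel}$, the bound can be taken to be $\widetilde O(H^{O(1)}\epsilon^{-2-o(1)}\log|\Phi|)$, where the exponent of $H$ is an absolute constant.

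No reachability, action gap or determinism condition is placed on the latent MDP. Neither the observation space nor the distractor space enters the bound.

### 3.3 Distractors That Can Be Replayed

A static background or a long video does not mix, and Thm. 3.8 with $\tau=H$ is then only quasi-polynomial. In benchmarks, however, the same video can often be shown again. A *paired episode* consists of two episodes that share $\xi$ and are otherwise independent. Both begin at time $0$, and the agent cannot return to an intermediate state.

**Theorem 3.10 (Two plays suffice).** In every Ex-BMDP, with no assumption on the law of $\xi$, an $\epsilon$-optimal policy can be found with probability $1-\beta$ from $\mathrm{poly}(S,A,H,1/\epsilon)\log(|\Phi|/\beta)$ paired episodes.

The proof follows the optimistic scheme of Xie et al. (2023) and Mhammedi et al. (2024). It uses double sampling (Baird, 1995) across the two plays in place of a simulator.

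## 4 Conclusion

In this work, we gave conditions under which the cost of learning depends on the size of a bisimulation quotient and not on the complexity of the distractors it discards. For mixing distractors, the only factor that can be superpolynomial is the cost of one window of length $\tau$. That factor is polynomial for bounded relaxation time and action count. For replayed distractors the entire bound is polynomial. We did not obtain a polynomial bound for unpaired episodes with arbitrarily long distractor memory. By Thm. 3.8, it would suffice to make the cost in Thm. 3.3 polynomial in $S$, $A$ and $\tau$.

## A Proofs

Every estimate uses a fresh batch of episodes. By Hoeffding's inequality, $O(L^2\delta^{-2}\log(2M/\beta))$ episodes estimate $M$ means of range $L$ to accuracy $\delta$. We divide the failure probability among the batches, whose number is bounded below, and argue on the event that all estimates are accurate.

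### A.1 Proof of Lemma 3.2

Fix $\xi$, $s$ and $s'$. Acceptance at $s_v=s'$ requires the single label $l=\phi(g_v(s',\xi_v))$, which is drawn with probability $1/S$. Given $\xi$ and $l$, the sampler is a policy in the latent MDP. It therefore survives and reaches $s'$ with probability at most $p_{u,v}(s,s')$. For $\phi^*$ the required label is $s'$, and the optimal tables attain this bound. ∎

### A.2 Proof of Theorem 3.3

**Survival probabilities.** Draw the $c_{t,a}$ in the window independently and uniformly from $[1-\frac1{2\tau},1]$. The same draw is used throughout the recursion. Let $\kappa=1/(8\tau^3S^2A^2)$. Call the draw *good* if, for all $t<v'$ in the window and all $s,y$ with $p_{t,v'}(s,y)>0$, every action but one satisfies $p_{t,v'}(s,a;y)\le(1-\kappa)p_{t,v'}(s,y)$.

The ratio $p_{t,v'}(s,a;y)/c_{t,a}$ does not depend on $c_{t,\cdot}$. Hence, given the other variables, a violation with best action $a'$ and competitor $a$ confines $c_{t,a}$ to a set $[(1-\kappa)x,x]\cap[0,1]$. This set has length at most $2\kappa$ and probability at most $4\kappa\tau$. There are at most $\tau^2S^2A^2$ cases, so the draw is good with probability at least $1/2$.

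We give a recursive procedure that either returns a sampler of deficit at most $\delta$ or reports failure. It does not fail on a good draw. Repeating it for $\lceil\log_2(2/\beta)\rceil$ draws then proves the theorem. Fix $b\le\tau$, put $\ell=v-u$, and let
$$\Gamma=\mathbb E_\xi\sum_{s,y}\rho_\xi(s)K_{u,v}(s,y).$$
The acceptance probability of $\rho\sigma$ is $\Gamma-\Delta(\sigma;\rho)$.

**Short windows.** If $\ell\le b$, run $\rho$ and then uniform actions. The acceptance probability with any given sampler equals
$$\rho\Big[\tfrac1S\prod_{t=u}^{v-1}A\,c_{t,a_t}\mathbf 1\{a_t=\pi_t(\phi(x_t),\phi(x_v))\}\Big].$$
Estimate this to within $\delta/2$ for all $|\Phi|A^{S^2\ell}$ samplers and return the maximizer. By Lemma 3.2, its deficit is at most $\delta$.

**Experiments.** Let $\ell>b$, and set
$$\bar\kappa=\frac{\kappa}{2S},\qquad\delta'=\frac{\bar\kappa\,\delta}{144S^3A\tau}.$$
For $u\le i\le j\le v$, let $k$ be the point of $[i,j]$ nearest to $u+\lfloor\ell/2\rfloor$. To *cross* $[i,j]$ means to run a sampler on $[i,k]$ and then one on $[k,j]$. Both have length at most $\lceil\ell/2\rceil$, and length zero is allowed.

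The ideal kernel of a crossing is $G_{i,j}=K_{i,k}K_{k,j}$. Conditioning on $s_k$ gives $p_{i,j}\le p_{i,k}p_{k,j}$, while each of the $S$ terms in this matrix product is at most the corresponding entry of $p_{i,j}$. Therefore
$$p_{i,j}/S^2\le G_{i,j}\le p_{i,j}/S,\qquad G_{i,i}=I/S^2.\tag{6}$$

We use two families of experiments.

- For $u\le t\le v$: run $\rho$, cross $[u,t]$, and cross $[t,v]$.
- For $u\le t<v$: run $\rho$, cross $[u,t]$, take a uniform action $a_t$, survive with probability $c_{t,a_t}$, and cross $[t+1,v]$.

Each of the four samplers in an experiment is learned recursively to deficit $\delta'$, with everything that precedes it as the roll-in. If any of these calls fails, we report failure.

Let $E_t$ and $E_t^+$ denote integration against the accepted laws of the two experiments when every sampler is replaced by its ideal kernel. These are measures on $\xi$, the latent states at the junctions, and $a_t$. If measures satisfy $\mu\le\mu^\circ$, then
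$$\mu^\circ K-\mu\sigma=(\mu^\circ-\mu)K+\mu(K-\sigma)\ge0 .$$
Applying this four times shows that each actual law lies below its ideal law and misses mass at most $4\delta'$.

**The objective.** A *critic* $\theta$ consists of $\phi\in\Phi$ and tables $f_t:[S]\times[A]\times[S]\to[0,1]$ for $u\le t<v$. On a trajectory, abbreviate
$$f_t(a)=f_t(\phi(x_t),a,\phi(x_v)),\qquad V_t=\max_af_t(a),\qquad V_v=1 .$$
A *test* $\omega$ consists of $\psi\in\Phi$ and tables that specify a weight $w_t\in[0,1]$ from $(\psi(x_u),\psi(x_t),\psi(x_v))$ and an action $\bar a_t$ from $(\psi(x_t),\psi(x_v))$. Define
$$L(\theta,\omega)=E_u[V_u]+\sum_{t=u}^{v-1}\Big(E_t^+\big[w_t\,A\mathbf 1\{a_t=\bar a_t\}V_{t+1}\big]-E_t\big[w_tf_t(\bar a_t)\big]\Big).$$

Let $\theta^*$ use $\phi^*$ and
$$f^*_t(s,a,y)=\frac{p_{t,v}(s,a;y)}{S^2G_{t,v}(s,y)}.$$
Where the denominator vanishes, set $f^*_t=\mathbf 1\{a=1\}$. By (6), $V_t^*\in[1/S,1]$.

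Fix $(\xi,s_u,s_t,s_v)$, which determines $w_t$ and $\bar a_t$, and sum over $(a_t,s_{t+1})$. For $\theta^*$, both terms of the $t$-th bracket then have the integrand
$$\rho_\xi(s_u)\,G_{u,t}(s_u,s_t)\,w_t\,p_{t,v}(s_t,\bar a_t;s_v)/S^2 .$$
The brackets cancel, and so
$$L(\theta^*,\omega)=E_u[V_u^*]=\Gamma/S^3\quad\text{for every }\omega.\tag{7}$$

Next, fix an optimal latent policy for each target $y$ at time $v$. Let $O_t(s,s';y)$ be the probability that this policy, started from $s_u=s$, survives to time $t$ and is at $s'$. Let $\omega^*$ use $\phi^*$, the optimal action $\bar a^*_t$ at $s_t$ for the target $s_v$, and
$$w_t^*=\frac{O_t(s_u,s_t;s_v)}{S^2G_{u,t}(s_u,s_t)}\in[0,1],$$
with $0/0=0$. The forward recursion for $O_t$ gives, for any critic,
$$E_t^+\big[w_t^*A\mathbf 1\{a_t=\bar a_t^*\}V_{t+1}\big]=E_{t+1}[w^*_{t+1}V_{t+1}].$$
Moreover $w_u^*=1$ and $E_v[w_v^*]=\Gamma/S^3$. Rearranging the sum yields
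$$L(\theta,\omega^*)=\Gamma/S^3+\mathrm{Reg}(\theta),\qquad \mathrm{Reg}(\theta):=\sum_{t=u}^{v-1}E_t\big[w_t^*\big(V_t-f_t(\bar a_t^*)\big)\big]\ge0.\tag{8}$$

**From critics to samplers.** Call $\theta$ *separated* if, in every table and for every pair of labels, the best action exceeds all others by at least $\bar\kappa$. Let $\sigma^\theta$ be the sampler that uses the decoder and the greedy tables of such a critic.

Fix $\xi$, a start $s$ and a target $y$. With the label $\phi(g_v(y,\xi_v))$, this sampler follows the optimal policy for $y$ until their actions first differ. Let $I_t(s',y)$ indicate that they differ at time $t$ in state $s'$. A union bound along the successful paths of the optimal policy gives
$$p_{u,v}(s,y)-S\sigma^\theta_\xi(s,y)\le\sum_{t,s'}O_t(s,s';y)\,p_{t,v}(s',y)\,I_t(s',y).$$
Now $O_t=S^2G_{u,t}w_t^*$ and $p_{t,v}\le S^2G_{t,v}$. Separation gives $\bar\kappa I_t\le V_t-f_t(\bar a_t^*)$. Summing over $y$ and integrating against $\rho$,
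$$\Delta(\sigma^\theta;\rho)\le S^3\,\mathrm{Reg}(\theta)/\bar\kappa.\tag{9}$$

**Selection and certification.** Restrict all numerical table entries to multiples of $\delta'$. Estimate each term of $L$ to within $\delta'$ times its range, uniformly over these critics and tests. The ranges sum to at most $3A\tau$. Including the missing mass, $|\widehat L-L|\le15A\tau\delta'$. Rounding $\theta^*$ or $\omega^*$ down to the grid changes $L$ by at most $3A\tau\delta'$. Put $e=18A\tau\delta'=\bar\kappa\delta/(8S^3)$.

Let $\widehat\theta$ minimize $\max_\omega\widehat L(\theta,\omega)$ over separated critics, and let $\Lambda$ be the minimum. By (8), on every draw,
$$\Lambda\ge\Gamma/S^3+\mathrm{Reg}(\widehat\theta)-e.\tag{10}$$
Estimate the acceptance probability of $\rho\sigma^{\widehat\theta}$ by $\widehat a$, to within $\delta/4$. Return the sampler if $S^3(\Lambda+e)-\widehat a\le3\delta/4$, and report failure otherwise. By (10), $\Gamma\le S^3(\Lambda+e)$, so a returned sampler has deficit at most $\delta$.

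On a good draw, $\theta^*$ has gaps of at least $\kappa/S=2\bar\kappa$, so it remains separated after rounding. Then (7) gives $\Lambda\le\Gamma/S^3+e$, and (10) gives $\mathrm{Reg}(\widehat\theta)\le2e$. By (9),
$$S^3(\Lambda+e)-\widehat a\le2S^3e+2S^3e/\bar\kappa+\delta/4\le3\delta/4,$$
so the procedure does not fail.

**Cost.** The recursion has depth at most $d=\lceil\log_2(\tau/b)\rceil$. Each call makes at most $12\tau$ further calls and draws $O(\tau)$ batches. The required accuracy shrinks by a factor $\mathrm{poly}(S,A,\tau)$ per level. The classes have logarithmic size $O(\log|\Phi|+S^3A\tau\log(A/\delta'))$, and the short windows cost an additional factor $A^{2b}$. Multiplying these quantities and minimizing over $b$ gives (3). ∎

### A.3 Proof of Lemma 3.5

Replacing $\sigma_\xi$ by $K_{u,t}$ changes $\mathbb E[(\Psi\sigma)_\xi(s')F]$ by at most $\eta$. The function $\sum_s\Psi_\xi(s)K_{u,t}(s,s')$ lies in $[0,1]$, depends only on $\xi_{\le u}$, and has mean $(\nu^\Psi K_{u,t})(s')$. If $u=0$, it is constant. Otherwise $t-u=\tau<H$, and its covariance with $F$ is at most $\alpha(\tau)\le\eta$ in absolute value. ∎

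### A.4 Proof of Lemma 3.6

We construct a Markov policy backward in time. Suppose it is fixed after time $i$. Let $Q_i(\xi,s,a)\in[0,1]$ be the resulting value given $\xi$. It depends on $\xi$ only through $\xi_{\ge i}$.

Collect $N$ episodes that run $D_i$, a uniform action, and then the fixed continuation. Each gives an observation $x=x_i$ and a vector $Y\in[0,1]^A$. Here $Y(a)$ is the payoff from time $i$ onward if $D_i$ accepted and $a_i=a$, and zero otherwise.

An expert $j=(\phi,z,a)$ is awake at $x$ if $\phi(x)=z$, and it recommends $a$. There are $M=|\Phi|SA$ experts. Process the episodes in order, giving expert $j$ the weight $U_j=\exp(\lambda\cdot\text{its total regret so far})$, where $\lambda=\sqrt{\log M/N}\le1$. The current rule $\pi(\cdot|x)$ follows an awake expert chosen in proportion to its weight. The regret of $j$ on the episode is
$$\varrho_j=\mathbf 1\{\phi(x)=z\}\big(Y(a)-\langle\pi(\cdot|x),Y\rangle\big).$$

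By construction $\sum_jU_j\varrho_j=0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the total weight grows by a factor of at most $1+\lambda^2$ per episode. Every total regret is therefore at most $2\sqrt{N\log M}$.

Let $\pi_i$ be the average of the $N$ rules, and let $V_i(\xi,s)$ be its value. Apply Azuma's inequality to the experts $(\phi^*,s,a)$. With $N=\widetilde O(A^2\eta^{-2}\log|\Phi|)$, we obtain
$$\mathbb E\big[D_{i,\xi}(s)\big(Q_i(\xi,s,a)-V_i(\xi,s)\big)\big]\le\eta\quad\text{for all }s,a.$$
Write $\bar Q_i=\mathbb E_\xi Q_i$ and $v_i=\mathbb E_\xi V_i$. Cleanness, applied to $Q_i$ and to $V_i$, gives $m_i(s)(\bar Q_i(s,a)-v_i(s))\le5\eta$.

We have $\bar Q_i=R_i+P_iv_{i+1}$, with $R_i$ omitted in a reaching task. Since $d_i(s)\le Bm_i(s)$,
$$\langle d_i,v_i\rangle\ge\langle d_i,R_i\rangle+\langle\mathrm{in}_{i+1},v_{i+1}\rangle-5BS\eta .$$
The value of the policy is $\langle\mathrm{in}_0,v_0\rangle$. Because $\mathrm{in}_i\ge d_i$ and $v_i\ge0$, these inequalities telescope, with total error at most $5BSH\eta\le\zeta/2$. ∎

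### A.5 Proof of Lemma 3.7

A *weighting* $w$ consists of $\psi\in\Phi$ and tables $w_i(y,a)\in\eta\mathbb Z_{\ge0}$, $i\le u$, with $\sum_aw_i(y,a)\le B$. Write $w_i(x,a)=w_i(\psi(x),a)$ and $w_i(x)=\sum_aw_i(x,a)$. Let $D_i^+$ be $D_i$ followed by a uniform action. For $\chi\in\Phi$ and $y\in[S]$, set
$$\mathrm{Out}_i=D_i\big[w_i(x_i)\mathbf 1\{\chi(x_i)=y\}\big],\qquad \mathrm{In}_0=\Pr(\chi(x_0)=y),$$
$$\mathrm{In}_{i+1}=D_i^+\big[Aw_i(x_i,a_i)\mathbf 1\{\chi(x_{i+1})=y\}\big],\qquad \mathrm{Pay}_{\phi,z}=(D_u\sigma^\circ)\big[w_u(x_u)\mathbf 1\{\phi(x_t)=z\}\big].$$
Estimate all of these to within $\eta$. Their range is at most $AB$, and the logarithm of their number is $O(\log|\Phi|+SAH\log(B/\eta))$, which gives the stated cost.

Call $w$ *admissible* if $\widehat{\mathrm{Out}}_i\le\widehat{\mathrm{In}}_i+7ABS\eta$ for all $i,\chi,y$. Let $\widehat{\mathrm{opt}}(\phi,z)$ be the largest $\widehat{\mathrm{Pay}}_{\phi,z}$ over admissible weightings.

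Each weighting induces the latent array $d_i^w(s,a)=D_i[w_i(x_i,a)\mathbf 1\{s_i=s\}]$. We first show that
$$\big|\mathrm{Pay}_{\phi,z}-\langle d_u^w,h_{\phi,z}\rangle\big|\le2B\eta.\tag{11}$$
Replacing $\sigma^\circ$ by $K^\circ$ costs at most $B\eta$. For each $s'$, the function
$$\sum_sD_{u,\xi}(s)\,w_u(g_u(s,\xi_u))\,K^\circ(s,s')$$
lies in $[0,B/S]$ and depends only on $\xi_{\le u}$. Its covariance with $\mathbf 1\{\phi(g_t(s',\xi_t))=z\}$ is therefore at most $B\eta/S$ in absolute value. Summing over $s'$ proves (11).

**Lower bound.** Given a flow $d$, take $\psi=\phi^*$ and round $d_i(s,a)/m_i(s)$ down to the grid, with $0/0=0$. Let $F_i(s)=\Pr(\chi(g_i(s,\xi_i))=y)$. Cleanness gives
$$\mathrm{Out}_i\le\langle d_i,F_i\rangle+2BS\eta,\qquad \mathrm{In}_i\ge\langle\mathrm{in}_i,F_i\rangle-2BS\eta-SA\eta .$$
Since $d_i\le\mathrm{in}_i$, this weighting is admissible. It also satisfies $d_u^w(s)\ge d_u(s)-(A+2B)\eta$. By (11) and (4), $\widehat{\mathrm{opt}}\ge\mathrm{opt}-\zeta$.

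**Upper bound.** Let $w$ be admissible. Taking $\chi=\phi^*$ shows that $d^w_i(s)$ exceeds the inflow generated by $d^w$ by at most $8ABS\eta$. Cleanness gives $d_i^w(s)\le Bm_i(s)+2B\eta$.

Going forward in time, scale each $d_i^w(s,\cdot)$ down just enough to satisfy both constraints of Definition 3.4. The missing mass increases by at most $9ABS^2\eta$ per step. This produces a flow $d$ with
$$\langle d_u,h_{\phi,z}\rangle\ge\langle d_u^w,h_{\phi,z}\rangle-9ABS^2H\eta .$$
By (11) and (4), $\widehat{\mathrm{opt}}\le\mathrm{opt}+\zeta$. ∎

### A.6 Proof of Theorem 3.8

Every roll-in $D$ or $D_t$ built by the procedure is clean by Lemma 3.5. We show that the loop stops, that its output covers every flow, and that this implies near-optimality.

**Termination.** Fix $t>\tau$. Let $k=|\Pi|\le k_0$ and $M=\sum_{\pi\in\Pi}\nu^\pi$. Suppose that $(\phi,z)$ violates (5), and write $h=h_{\phi,z}$.

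The ideal kernel of $\sigma$ is at least $K^\circ/2$ by (2). Cleanness of $D$ therefore gives
$$2k\widehat D[\phi(x_t)=z]\ge\langle M,h\rangle-6kS\eta\ge\langle M,h\rangle-\zeta.$$
With Lemma 3.7, the violation implies $\mathrm{opt}(\phi,z)\ge\langle M,h\rangle+3\zeta$.

Let $\pi$ be the new policy, and let $J_{\phi,z}(\pi)$ be its value in the task. The function $F_s=\sum_{s'}(K^\circ-\sigma_\xi^\circ)(s,s')$ lies in $[0,1]$ and depends only on $\xi_{\ge u}$. The deficit bound and the cleanness of $D_u$ give $m_u(s)\mathbb EF_s\le3\eta$. Since $h(s)-v_u(s)\le\mathbb EF_s$, every flow satisfies $\langle d_u,h-v_u\rangle\le3BS\eta\le\zeta/2$. Lemma 3.6 now yields
$$J_{\phi,z}(\pi)\ge\mathrm{opt}(\phi,z)-\zeta .$$

In the other direction, $\sigma_\xi^\circ\le K^\circ$ holds for every $\xi$ and every state, including those that $D_u$ does not cover. The covariance argument used for (11) then gives $J_{\phi,z}(\pi)\le\langle\nu^\pi,h\rangle+\eta$. Altogether,
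$$\langle\nu^\pi,h\rangle\ge\langle M,h\rangle+\zeta .$$

As $h\in[0,1]^S$, some state has $1\ge\nu^\pi(s)\ge M(s)+\zeta/S$. Appending $\pi$ at least doubles $M(s)+\zeta/S$. This can happen at most $\log_2(2S/\zeta)$ times per state, so the loop stops with $|\Pi|\le k_0$. Outside the event that all estimates are accurate, we abort if this size is exceeded.

**Coverage.** At termination, apply (5) to $(\phi^*,s')$, for which $h=K^\circ(\cdot,s')$. This gives $\mathrm{opt}(\phi^*,s')\le2k_0m_t(s')+7\zeta$. For any flow up to $t-1$, (2) then implies
$$\mathrm{in}_t(s')\le\sum_sd_u(s)\,\bar p_{u,t}(s,s')\le2S\,\mathrm{opt}(\phi^*,s')\le Bm_t(s')+14S\zeta.\tag{12}$$
For $t\le\tau$ we have $\mathrm{in}_t\le P_{\rm in}\bar p_{0,t}\le2Sm_t$, so the final bound in (12) holds there too.

**Optimality.** Let $\pi^*$ be an optimal latent policy, and define a flow recursively by
$$d_t(s,a)=\min\{\mathrm{in}_t(s),Bm_t(s)\}\,\mathbf 1\{a=\pi_t^*(s)\}.$$
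By (12), clipping removes mass at most $14S^2\zeta$ per step. Since returns are at most one, $\sum_t\langle d_t,R_t\rangle\ge J^*-14S^2H\zeta$. Lemma 3.6 gives $J(\widehat\pi)\ge J^*-15S^2H\zeta=J^*-\epsilon$.

The procedure calls Thm. 3.3 and Lemmas 3.6 and 3.7 a total of $O(Hk_0)$ times, and $1/\eta=\widetilde O(\mathrm{poly}(S,A,H)/\epsilon)$. This gives the episode count. ∎

### A.7 Proof of Corollary 3.9

Take $\tau=\min\{H,\lceil t_{\rm rel}\log(1/\eta)\rceil\}=O(t_{\rm rel}\log n)$. In (3), choose $b=\min\{\tau,\lceil\log n/\log A\rceil\}$. Then $A^{2b}\le(An)^2$, $SA\tau\le n$ and $\tau/b=O(t_{\rm rel}\log A)$, which proves the first bound.

For fixed $S$, $A$ and $t_{\rm rel}$, choose $b=1$ instead. Then $W(\tau)=\exp(O((\log\log n)^2))=n^{o(1)}$. ∎

### A.8 Proof of Theorem 3.10

Set $T=\lceil8HS/\epsilon\rceil$ and $\delta=\epsilon/(14HS\sqrt T)$. Let $\mathcal Q$ consist of the functions $Q_t(\phi(x),a)$, $t<H$, where $\phi\in\Phi$ and the table entries lie in $\delta\mathbb Z\cap[0,1]$. Each has values $V_t=\max_aQ_t$, with $V_H=0$, a greedy policy $\pi_Q$, and residuals
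$$e_t^Q=Q_t(x_t,a_t)-r_t-V_{t+1}(x_{t+1})\in[-2,2].$$

First estimate $\mathbb E V_0(x_0)$ to within $\delta$ for all $Q$. In round $k=1,\dots,T$, choose the surviving $Q^k$ with the largest estimate, and let $\pi^k$ be its greedy policy. For each $t$, collect paired episodes in which both copies follow $\pi^k$ until time $t$ and then take independent uniform actions. For $\chi\in\Phi$ and $y\in[S]$, let $Z$ and $Z'$ be the values in the two copies of
$$A\,\mathbf 1\{a_t=\pi_Q(x_t)\}\,\mathbf 1\{\chi(x_t)=y\}\,e_t^Q .$$
Estimate every $\mathbb E[ZZ']$ to within $\delta^2$, and eliminate $Q$ if one of its estimates exceeds $2\delta^2$. After $T$ rounds, output the uniform mixture of the $\pi^k$. The number of pairs is $O(THA^4\delta^{-4}\log(|\mathcal Q||\Phi|SHT/\beta))$, which is of the stated order.

The copies are independent and identically distributed given $\xi$, so $\mathbb E[ZZ']=\mathbb E[\mathbb E[Z|\xi]^2]$. For the optimal value function rounded down to the grid, $|\mathbb E[Z|\xi]|\le\delta$. That function is never eliminated, and hence $\mathbb EV_0^k\ge J^*-3\delta$.

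Let $d_t^k(\xi,s)=\Pr^{\pi^k}(s_t=s|\xi)$. Let $b_t^k(\xi,s)$ be the mean of $e_t^{Q^k}$ given $\xi$ and $s_t=s$, when $a_t=\pi^k(x_t)$. Given $(\xi,s_t)$, the emission, reward and transition at time $t$ are independent of the past, so $b_t^k$ does not depend on the roll-in. Telescoping the residuals gives
$$J^*-J(\pi^k)\le3\delta+\sum_{t,s}\mathbb E\big[d_t^k\,|b_t^k|\big].\tag{13}$$

Since $Q^k$ survived each round $j<k$, taking $\chi=\phi^*$ gives $\mathbb E[(d_t^jb_t^k)^2]\le3\delta^2$ for every $t$ and $s$. Fix $(t,s)$ and put $M^k=\max_{j<k}d_t^j$, with $M^1=0$. We split the expectation in (13) into two events.

- The event $d_t^k\le2M^k$ contributes at most $2\big(\sum_{j<k}\mathbb E[(d_t^jb_t^k)^2]\big)^{1/2}\le2\delta\sqrt{3T}$ in each round.
- For each $\xi$, the values $d_t^k$ with $d_t^k>2M^k$ grow geometrically, so they sum to at most $2$. These events contribute at most $4$ over all rounds.

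Averaging (13) over $k$, the mixture has suboptimality at most
$$3\delta+HS\big(2\delta\sqrt{3T}+4/T\big)\le\epsilon .\qquad∎$$
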